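# THE SERIES METHOD FOR THE KOLMOGOROV-SMIRNOV DISTRIBUTION AT EVERY SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## SYNOPTIC ABSTRACT

The series method of Devroye (1981) produces exact variates from the limit distribution of the Kolmogorov-Smirnov statistic. We generate the one-sample statistic itself, under a continuous null hypothesis, for every sample size $n$. The generator is exact. In the unit-cost model of real arithmetic, its average time, including all preparation, is bounded by a constant independent of $n$. The same holds for the two one-sided statistics jointly, and hence for Kuiper's statistic. In the same model, the finite-sample Kolmogorov-Smirnov distribution function is computed to absolute error $\varepsilon$ in $O(\log^2(1/\varepsilon))$ operations, uniformly in $n$.

*Key Words and Phrases:* random variate generation; Kolmogorov-Smirnov statistic; Kuiper's statistic; series method; uniformly fast algorithm.

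## 1. INTRODUCTION

Let $F_n$ be the empirical distribution function of $n$ independent observations from a continuous distribution function $F$. We wish to generate

$$K_n^+=\sqrt n\,\sup(F_n-F),\qquad K_n^-=\sqrt n\,\sup(F-F_n),\qquad K_n=\max(K_n^+,K_n^-).$$

Their joint law does not depend on $F$.

Devroye (1981) gave an exact generator for the limit $K_\infty$. His series method has since been applied to other theta distributions (Devroye (2009)), to the joint extremes of Brownian bridges (Beskos, Peluchetti and Roberts (2012)), and to Pólya-Gamma laws (Polson, Scott and Windle (2013)). All of these use rapidly converging series with elementary terms. For finite $n$, the best published time bound known to us is $O(n)$, obtained by drawing the sample and applying the algorithm of Gonzalez, Sahni and Franta (1977). We remove the dependence on $n$, as Devroye (1988) did for certain sums of independent variables.

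We assume that:

(i) real numbers are stored exactly, and arithmetic operations, comparisons, square roots, $\exp$, $\log$, $\sin$, $\cos$ and $\arctan$ take unit time;

(ii) independent uniform $(0,1)$ variates are available at unit cost;

(iii) the single rounding $\lceil\sqrt n\,\rceil$ takes unit time.

**Theorem 1.** *Under (i)-(iii), there is an explicit algorithm which, given any $n\ge1$, returns a pair distributed exactly as $(K_n^+,K_n^-)$. Its total running time $T_n$ satisfies*

$$P(T_n>u)\le Ce^{-c\sqrt u},\qquad u>0,$$

*with absolute constants $C,c>0$. In particular, every moment of $T_n$ is bounded uniformly in $n$. For $n\ge10^4$ it is a rejection algorithm using fewer than $402$ trials on average. A version that returns only $K_n$ obeys a time bound of the same form and uses fewer than $6.3$ trials on average.*

Kuiper's statistic is obtained as $K_n^++K_n^-$.

**Theorem 2.** *Under (i) and (iii), for all $n\ge1$, $x,y>0$ and $0<\varepsilon\le1/2$, the probability $P(K_n^+\le x,\ K_n^-\le y)$ can be computed deterministically to absolute error $\varepsilon$ in $O(\log^2(1/\varepsilon))$ operations. The implied constant is absolute.*

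The usual exact methods for $P(K_n\le x)$ have costs that grow as a power of $n$. See Marsaglia, Tsang and Wang (2003) for the matrix method, and Moscovich and Nadler (2017) and Dimitrova, Kaishev and Tan (2020) for $O(n^2\log n)$ methods that also handle general boundaries. Asymptotic formulas such as that of Pelz and Good (1976) are fast, but their error cannot be prescribed for a given $n$. Simard and L'Ecuyer (2011) compare exact and asymptotic methods.

The generators have the following form. Let $f$ be a multiple of the desired density, let $h\ge f$ be integrable, and suppose that we can compute functions $f_\ell$ with

$$|f_\ell-f|\le 3h\,e^{-\ell^2},\qquad \ell=2,4,8,\ldots\tag{1}$$

**Algorithm S (The Series Method with Doubling).**

S.1 Generate $X$ with density proportional to $h$ and an independent uniform $U$. Set $Y=Uh(X)$ and $\ell=2$.

S.2 If $Y<f_\ell(X)-3h(X)e^{-\ell^2}$, return $X$.

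S.3 If $Y>f_\ell(X)+3h(X)e^{-\ell^2}$, go to S.1.

S.4 Double $\ell$ and go to S.2.

This is a case of Devroye's Algorithm S0, and several other ingredients are also known. Quadrature with error bounds was used inside the series method by Devroye (1986). Our generating function is a form of the one in Kemperman (1961) and Durbin (1968), and we derive it by the Poisson process technique of Dwass (1974). For the inversion of generating functions by the trapezoidal rule, see Abate and Whitt (1992). The new part consists of the estimates that make the envelope, the number of quadrature nodes and the cost per node all independent of $n$.

Section 2 analyzes Algorithm S. Section 3 studies an auxiliary function, and Section 4 proves both theorems.

## 2. ANALYSIS OF ALGORITHM S

A *trial* is an execution of S.1 together with the steps that follow it, up to acceptance or rejection.

**Lemma 1.** *Assume (1). Suppose that, for a constant $c_0$ and a function $\xi\ge0$:*

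*(i) $\int h\le c_0\int f$, and S.1 takes time at most $c_0$;*

*(ii) $f_\ell(X)$ is computed in time at most $c_0\ell^2(\ell^2+\xi(X))$;*

*(iii) the variate $X$ of S.1 satisfies $Ee^{\xi(X)/4}\le c_0$.*

*Then the output has density $f/\int f$, and the mean number of trials is $\int h/\int f$. The running time $T$ satisfies $P(T>u)\le Ce^{-c\sqrt u}$, where $C,c>0$ depend only on $c_0$.*

**Proof.** By (1), acceptance implies $Y<f(X)$ and rejection implies $Y>f(X)$. If neither occurs at level $\ell$, then $|Y-f(X)|\le6h(X)e^{-\ell^2}$. The last level $L$ of a trial therefore satisfies

$$P(L\ge2\ell\mid X)\le12e^{-\ell^2}.$$

Every trial thus ends, almost surely, with the decision of the ordinary rejection method. This proves the first two assertions.

The same inequality bounds $E(e^{L^2/8}\mid X)$ by an absolute constant. Summing (ii) over the levels shows that the time $W$ of a trial satisfies $\sqrt W=O(L^2+\xi(X))$. Hence $Ee^{c_1\sqrt W}\le C_1$, where $c_1>0$ and $C_1$ depend only on $c_0$. Trials are independent and the square root is subadditive. By Markov's inequality, for every integer $k\ge0$,

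$$P(T>u)\le(1-1/c_0)^k+C_1^ke^{-c_1\sqrt u}.$$

Take $k=\lfloor c_2\sqrt u\rfloor$ with $c_2>0$ small enough. ∎

## 3. THE WAITING TIME DISTRIBUTION

Let $S_k$ be the sum of the first $k$ terms of an independent uniform $(0,1)$ sequence, with $S_0=0$. Let $\nu_a=\min\{k\ge0:S_k>a\}$. For complex $|\tau|<1$, put

$$v(a)=v_\tau(a)=(1-\tau)\sum_{k\ge0}\tau^kP(S_k\le a),\qquad \rho(a)=1-v(a)=E\tau^{\nu_a}.\tag{2}$$

For $0<\tau<1$, this is the Pollaczek-Khinchine formula for the distribution function of $\sup_{u\ge0}(N_u-u)$, where $N$ is a Poisson process of rate $\tau$ (see Asmussen and Albrecher (2010)). That supremum is the stationary waiting time of a queue with unit service times.

We have $v=0$ on the negative axis. For $a\ge0$, $v(a)$ is analytic and nonzero in $|\tau|<1$, because $\nu_a\ge1$. Conditioning on $S_1$ gives, for $a\ge0$,

$$\rho(a)=\tau\int_0^1\rho(a-u)\,du,\qquad v'(a)=\tau\bigl(v(a)-v(a-1)\bigr).\tag{3}$$

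Derivatives of $v$ are always taken with respect to $a$, at non-integer points. Solving (3) on successive unit intervals, starting from $v(0)=1-\tau$, gives Erlang's formula

$$v(a)=(1-\tau)\sum_{0\le k\le a}\frac{(\tau(k-a))^k}{k!}\,e^{\tau(a-k)}.\tag{4}$$

We shall use the following **comparison principle**. Let $p\ge0$ with $\int_0^1p<1$, and let $d$ be real, measurable and locally bounded. If $d\le0$ on $[a_0-1,a_0)$ and $d(a)\le\int_0^1p(u)d(a-u)\,du$ for $a\ge a_0$, then $d\le0$ on $[a_0,\infty)$. Indeed, the supremum of $\max(d,0)$ on any $[a_0-1,a_1]$ is at most $\int p$ times itself. Integer points may be omitted throughout.

Write

$$\kappa=\sqrt n,\qquad \mu=1.99,\qquad \tau=e^{-s},\qquad s=\zeta/\kappa,\qquad w(x)=v(\kappa x).$$

In the rest of this section, $\kappa\ge100$ and $\operatorname{Re}\zeta\ge1$. Note that $|1-\tau|\le|s|$.

**Lemma 2.** *For $0<x\le t$:*

*(a) $|w(x)|\le2$, $\ |w(t)|\ge1-e^{-\mu t}$, and $|w(x)|\le|\zeta|\,|w(t)|$;*

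*(b) $|w'(x)|\le2.75\,\kappa|1-\tau|e^{-\mu x}\le2.75\,|\zeta|e^{-\mu x}$;*

*(c) $|w''(x)|\le17.4\,|\zeta|^2e^{-x}/x$.*

**Proof.** Put $r=|\tau|\le e^{-1/\kappa}$ and $g=\mu/\kappa$. Then

$$r\int_0^1e^{gu}du\le re^{g/2+g^2/24}\le1,\qquad re^g\le1.01.\tag{5}$$

(a) By (3), (5) and comparison, $|\rho(a)|\le Er^{\nu_a}\le e^{-ga}$. This gives the first two bounds. For $0\le a\le b$, (2) gives

$$|v_\tau(a)|\le\frac{|1-\tau|}{1-r}\,v_r(b),\qquad |v_\tau(b)|\ge v_r(b).$$

From $1-e^{-s}=s\int_0^1e^{-su}du$ we obtain $|1-\tau|/(1-r)\le|s|/\operatorname{Re}s\le|\zeta|$. The third bound follows.

(b) On $(0,1)$ we have $v'(a)=(1-\tau)\tau e^{\tau a}$. Since $1.01e<2.75$, it follows that $|v'(a)|\le2.75|1-\tau|e^{-ga}$ there. For $a>1$, (3) gives $v'(a)=\tau\int_0^1v'(a-u)\,du$. Comparison and (5) extend the bound to all $a$.

(c) From $v''(a)=\tau(v'(a)-v'(a-1))$, (b) and (5),

$$|v''(a)|\le5.6|s|e^{-ga}.\tag{6}$$

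For $a>2$, integration by parts gives $\tau\int_0^1uv''(a-u)\,du=v'(a)-\tau v'(a-1)$. Thus

$$v''(a)=(\tau-1)v'(a)+\tau\int_0^1u\,v''(a-u)\,du.\tag{7}$$

Let

$$\psi(a)=5.6|s|^2e^{-ga}+5.6|s|e^{2-a-a/\kappa}.$$

By (6), $|v''|\le\psi$ on $(0,2)$. Since $\int_0^1ue^udu=1$ and $2.75+5.6\cdot1.01/2<5.6$,

$$2.75|s|^2e^{-ga}+r\int_0^1u\,\psi(a-u)\,du\le\psi(a).$$

Comparison with (7) now yields $|v''|\le\psi$ for all $a$. Multiply by $\kappa^2$ and set $a=\kappa x$. Using $\kappa e^{2-\kappa x}\le e/x$ and $xe^{-0.99x}\le0.372$, we get (c), because $5.6(e+0.372)<17.4$. ∎

Formula (4) has about $x\sqrt n$ terms. To avoid this cost we use the Cramér-Lundberg approximation, with a remainder bound valid for complex $\tau$.

**Lemma 3.** *Suppose also that $|\zeta|\le\kappa/5$. Let $x>0$ and $0<\eta\le1$. Then $w(x)$ and $w'(x)$ can be computed to within $\eta$ in $O(\log(2|\zeta|/\eta))$ operations. For $w''(x)$, $O(\log(2|\zeta|(1+1/x)/\eta))$ operations suffice.*

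**Proof.** *The exponent.* On $|z|\le1/2$, define

$$Q(z)=2s-2\log\frac{\sinh(z/2)}{z/2}=2s-2\sum_{k\ge1}\log\Bigl(1+\frac{z^2}{4\pi^2k^2}\Bigr).$$

Termwise differentiation gives $|Q'(z)|\le2|z|/11\le1/11$, so $|Q(z)-2s|\le|z|^2/11$. As $|s|\le1/5$, $Q$ is a contraction of the disc $|z|\le2.5|s|$ into itself. Let $\gamma$ be its fixed point, and let $\gamma_0=2s$, $\gamma_{k+1}=Q(\gamma_k)$. Then

$$\tau\int_0^1e^{\gamma u}du=1,\qquad|\gamma-2s|\le0.57|s|^2,\qquad|\gamma_k-\gamma|\le11^{-k}|s|.\tag{8}$$

The first relation implies $\operatorname{Re}\gamma\ge\operatorname{Re}s\ge1/\kappa$. Set $A=(1-\tau)/(\gamma+\tau-1)$. Since $|1-\tau-s|\le|s|^2/2$,

$$|\gamma+\tau-1|\ge0.786|s|,\qquad|1-A|\le\frac{1.57|s|^2}{0.786|s|}\le2|s|.\tag{9}$$

*The remainder.* Let $R(a)=\rho(a)-Ae^{-\gamma a}$. On $[-1,0)$ we have

$$|R|\le|1-A|+|A|(e^{|\gamma|}-1)\le7|s|.$$

By (3) and (8),

$$R(a)=\tau\int_0^1R(a-u)\,du,\qquad a\ge0.\tag{10}$$

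Consider

$$J(a)=\int_{a-1}^a\bigl(e^{\gamma(1-a+b)}-1\bigr)R(b)\,db.$$

Differentiating and using (8) and (10), we find $J'=-\gamma J$ for $a>0$. Moreover

$$J(0)=\frac{1-\tau}{\tau}-A\,\frac{\gamma+\tau-1}{\tau}=0.$$

Hence $J\equiv0$. Subtracting $\tau^2J(a)/\gamma$ from the right side of (10) gives

$$R(a)=\int_0^1\Bigl(\tau^2\int_{1-u}^1e^{\gamma b}db\Bigr)R(a-u)\,du.$$

This kernel has modulus at most $u|e^{\gamma-2s}|\le1.03u$, and $1.03\int_0^1u2^udu<1$. Comparison gives $|R(a)|\le7|s|2^{-a}$. By (10), $R'(a)=\tau(R(a)-R(a-1))$. Applying this twice gives

$$|R^{(j)}(a)|\le63|s|2^{-a},\qquad a>2,\quad j=0,1,2.\tag{11}$$

*The computation.* Let $a=\kappa x$ and

$$m_j(z)=\frac{(1-\tau)(-\kappa z)^je^{-za}}{z+\tau-1}.$$

The $j$th derivative of $1-w$ at $x$ equals $m_j(\gamma)+\kappa^jR^{(j)}(a)$.

On the disc $|z-\gamma|\le1/(2\kappa)$ we have $\operatorname{Re}z>0$, $\kappa|z|\le3|\zeta|$ and, by (9), $|z+\tau-1|\ge|s|/4$. So $|m_j|\le36|\zeta|^2$ on that disc. Take the first $k$ with $144|\zeta|^311^{-k}\le\eta/2$. By (8), $\gamma_k$ lies in the disc, and Schwarz's lemma gives

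$$|m_j(\gamma_k)-m_j(\gamma)|\le144\kappa|\zeta|^2|\gamma_k-\gamma|\le\eta/2.$$

If $a>2$ and $63|\zeta|\kappa^{j-1}2^{-a}\le\eta/2$, use $m_j(\gamma_k)$. By (11) its error is at most $\eta$, and its cost is $O(k)$.

Otherwise use (3) and (4), at cost $O(a+1)$. In this case either $a\le2$ or $2^a<126|\zeta|\kappa^{j-1}/\eta$. For $j\le1$, this gives the stated cost. For $j=2$, substitute $\kappa=a/x\le2^{1+a/2}/x$ to get $2^{a/2}<252|\zeta|/(x\eta)$, which again gives the stated cost. ∎

## 4. THE KOLMOGOROV-SMIRNOV DISTRIBUTION FOR FINITE n

For $\Psi$ analytic in $|\tau|<1$, define

$$I(\Psi)=\kappa\,[\tau^n]\,e^{n(\tau-1)}\Psi(\tau),$$

where $[\tau^n]$ extracts the coefficient of $\tau^n$. By Stirling's formula,

$$I(1)=\kappa e^{-n}n^n/n!\in[0.3989,\,0.399],\qquad n\ge10^4.\tag{12}$$

For $x,y>0$, put $t=x+y$ and

$$H_0=\frac{w(x)w(y)}{w(t)},\qquad H_1=\frac{2w'(x)w(x)}{w(t)}-\frac{2w(x)^2w'(t)}{w(t)^2},$$

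$$H_2=\frac{w'(x)w'(y)}{w(t)}-\frac{[w'(x)w(y)+w(x)w'(y)]\,w'(t)}{w(t)^2}+\frac{2w(x)w(y)w'(t)^2}{w(t)^3}-\frac{w(x)w(y)w''(t)}{w(t)^2}.$$

In $H_1$ we always take $y=x$ and $t=2x$. Thus $H_1=\frac{d}{dx}H_0(x,x)$ and $H_2=\partial_x\partial_yH_0$.

**Lemma 4.** *For $n\ge1$,*

$$P(K_n^+\le x,\ K_n^-\le y)=I(H_0)/I(1).\tag{13}$$

*For $n\ge2$, $K_n$ has density $I(H_1)/I(1)$, and $(K_n^+,K_n^-)$ has density $I(H_2)/I(1)$. The numbers $I(1)$ and $I(H_i)$ can be computed exactly in $O(n^2)$ operations.*

**Proof.** Fix $a,b>0$ and $0<\tau<1$. Let $Z_u=N_u-u$, where $N$ is a Poisson process of rate $\tau$. This process drifts to $-\infty$ and has no downward jumps. Since $\sup Z$ has distribution function $v$, the strong Markov property gives

$$P(Z\text{ hits }-b\text{ before exceeding }a)=v(a)/v(a+b).$$

This also holds for $a=0$.

Split the event according to the last zero of $Z$ before it hits $-b$. That zero occurs at an integer $m$ with $N_m=m$. Given $N_m=m$, the jump times form a uniform sample on $[0,m]$. The path therefore stays between $-b$ and $a$ up to time $m$ with probability

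$$G_m=P(\sqrt m\,K_m^+\le a,\ \sqrt m\,K_m^-\le b),\qquad G_0=1.$$

After time $m$ it must reach $-b$ without returning to $0$. Up to a null event, this means reaching $-b$ before exceeding $0$, which has probability $v(0)/v(b)$. Hence

$$\sum_{m\ge0}\frac{m^m}{m!}\,G_m\,(\tau e^{-\tau})^m=\frac{v(a)v(b)}{(1-\tau)\,v(a+b)}.$$

Both sides are analytic near $\tau=0$. Apply Cauchy's coefficient formula in the variable $z=\tau e^{-\tau}$, and use $z^{-n-1}dz=(1-\tau)e^{n\tau}\tau^{-n-1}d\tau$. With $a=\kappa x$ and $b=\kappa y$, the result is (13).

Let $U_{(i)}$ be the order statistics of $n$ uniform variates, and put $Y_i=i-nU_{(i)}$. Then $\kappa K_n^+=\max Y_i$ and $\kappa K_n^-=1-\min Y_i$. For $n\ge2$, these extremes almost surely occur at different indices, and each pair $(Y_i,Y_j)$ with $i\ne j$ has a density. So both laws are absolutely continuous.

For $k\ge1$,

$$P(S_k\le a)=\frac1{k!}\sum_{j=0}^k(-1)^j\binom kj(a-j)_+^k.\tag{14}$$

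Consequently (13) is a polynomial on each cell cut out by the lines on which $\kappa x$, $\kappa y$ or $\kappa t$ is an integer. Differentiation off these lines gives the densities.

Finally, (2), (3) and (14) give the power series of $w,w',w''$ through degree $n$ in $O(n^2)$ operations. The constant term of $w$ is $1$. One inversion and a bounded number of multiplications of truncated series complete the computation. ∎

In Lemmas 5-7 we assume $n\ge10^4$.

**Lemma 5.** *For $\operatorname{Re}\zeta\ge1$ we have $|H_i|\le\Lambda_i|\zeta|^4$, where*

$$\Lambda_0=2,\qquad\Lambda_1=11e^{-\mu x},\qquad\Lambda_2=37e^{-t}/t.$$

*If also $|\zeta|\le\kappa/5$ and $0<\delta\le1$, then $H_i$ can be computed to within $\delta$ in $O(\log(D/\delta))$ operations, where $D=18|\zeta|^2(1+1/t)$.*

**Proof.** The bounds for $H_0$ and $H_1$ follow directly from Lemma 2(a),(b). The same parts of Lemma 2 bound the first three terms of $H_2$ together by

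$$\frac{5(2.75)^2|\zeta|^4}{e^{\mu t}-1}\le19.1\,|\zeta|^4\frac{e^{-t}}t,$$

since $e^{\mu t}-1\ge2e^t\sinh(0.99t)\ge1.98\,te^t$. By Lemma 2(a),(c), the last term is at most $17.4|\zeta|^4e^{-t}/t$ in modulus.

Each $H_i$ is a polynomial in $1/w(t)$ and the values of $w,w',w''$ that appear in its definition. Its degree is at most $7$, and the absolute values of its coefficients sum to at most $6$. By Lemma 2, every argument has modulus at most $D$.

Apply Lemma 3 with $\eta=\delta/(6000D^8)$. The resulting error in $1/w(t)$ is at most $2D^2\eta$, and all approximate arguments have modulus at most $2D$. The error in $H_i$ is therefore at most

$$6\cdot7\,(2D)^6\cdot2D^2\eta\le\delta.$$

The second derivative is needed only at $t$, so the cost is as stated. ∎

For $\zeta=\lambda+i\theta$ and $\tau=e^{-\zeta/\kappa}$, let $\Phi(\zeta)=e^{n(\tau-1)}\tau^{-n}$. The next lemma gives the accuracy required in (1) with a number of nodes that does not depend on $n$.

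**Lemma 6.** *Let $\Psi$ be analytic in the unit disc, with $|\Psi(e^{-\zeta/\kappa})|\le\Lambda|\zeta|^4$ for $\operatorname{Re}\zeta\ge1$.*

*(a) $|I(\Psi)|\le4.3\Lambda$.*

*(b) Let $\ell$ be an integer with $2\le\ell\le\kappa/25$. Put*

$$M=4\ell\lceil\kappa\rceil,\qquad\Delta=2\pi\kappa/M,\qquad\zeta_j=\ell+ij\Delta.$$

*For $|j|\le3\ell^2$ we have $|\zeta_j|\le5\ell\le\kappa/5$. If $|\widetilde\Psi_j-\Psi(e^{-\zeta_j/\kappa})|\le\Lambda e^{-2\ell^2}$ for these $j$, then*

$$\Bigl|I(\Psi)-\frac\Delta{2\pi}\sum_{|j|\le3\ell^2}\Phi(\zeta_j)\widetilde\Psi_j\Bigr|\le\Lambda e^{-\ell^2}.\tag{15}$$

**Proof.** Write $\kappa e^{n(\tau-1)}\Psi(\tau)=\sum_mb_m\tau^{n+m}$, with $b_m=0$ for $m<-n$. Then $b_0=I(\Psi)$. For every integer $m$, Cauchy's formula gives

$$|b_m|\le B(\lambda)e^{m\lambda/\kappa},\qquad B(\lambda)=\frac1{2\pi}\int_{-\pi\kappa}^{\pi\kappa}|\Phi\Psi|\,d\theta.\tag{16}$$

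Since $e^{-u}-1+u\le u^2/2$ for $u\ge0$,

$$|\Phi|\le\exp\bigl(\lambda^2/2-ne^{-\lambda/\kappa}(1-\cos(\theta/\kappa))\bigr).\tag{17}$$

Now use $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$ and $e^{-1/6}>\pi^2/12$. For $1\le\lambda\le\kappa/6$ and $|\theta|\le\pi\kappa$, this yields

$$|\Phi|\le e^{\lambda^2/2-\theta^2/6},\qquad B(\lambda)\le0.7\Lambda e^{\lambda^2/2}(\lambda^4+6\lambda^2+27).\tag{18}$$

(a) Take $\lambda=1$. For $|u|\le1/2$ we have $1-\cos u\ge47u^2/96$. So (17) gives $|\Phi|\le e^{1/2-\theta^2/2.08}$ when $|\theta|\le\kappa/2$. This range contributes to $B(1)$ at most

$$\Lambda e^{1/2}\sqrt{1.04/(2\pi)}\,\bigl(1+2(1.04)+3(1.04)^2\bigr)<4.25\Lambda.$$

In the remaining range $|\theta|\ge50$, and (18) bounds the contribution by $0.01\Lambda$. Thus $|b_0|\le B(1)\le4.3\Lambda$.

(b) We have $\pi/(2.02\ell)\le\Delta\le\pi/(2\ell)$. Hence $4.6\ell\le3\ell^2\Delta\le4.8\ell$, which gives the bound on $|\zeta_j|$. By the orthogonality of the $M$th roots of unity,

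$$\frac\Delta{2\pi}\sum_{-M/2<j\le M/2}\Phi(\zeta_j)\Psi(e^{-\zeta_j/\kappa})=\sum_{k\in\mathbb Z}b_{kM}\,e^{-k\ell M/\kappa}.$$

The term $k=0$ is $I(\Psi)$. There are four errors to bound. For the first two, recall that $M/\kappa\ge4\ell$.

*Terms with $k>0$.* By (16) with $\lambda=1$, they contribute at most

$$4.3\Lambda\sum_{k\ge1}e^{-4k\ell(\ell-1)}\le4.4\Lambda e^{-2\ell^2}.$$

*Terms with $k<0$.* By (16) and (18) with $\lambda=4\ell\le\kappa/6$, they contribute at most

$$B(4\ell)\sum_{k\ge1}e^{-12k\ell^2}\le0.71\Lambda(256\ell^4+96\ell^2+27)e^{-4\ell^2}.$$

*Omitted nodes.* For $\theta\ge4.6\ell$, the function $q(\theta)=(\ell^2+\theta^2)^2e^{-\theta^2/6}$ has logarithmic derivative at most $4/\theta-\theta/3<-2.6$. By (18), the nodes with $|j|>3\ell^2$ contribute at most

$$\frac{\Lambda e^{\ell^2/2}}\pi\int_{4.6\ell}^\infty q(\theta)\,d\theta\le\frac{\Lambda e^{\ell^2/2}q(4.6\ell)}{2.6\pi}\le61\Lambda\ell^4e^{-3\ell^2}.$$

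*Inexact values.* The use of $\widetilde\Psi_j$ adds at most

$$\frac{6\ell^2+1}{4\ell}\,\Lambda e^{-3\ell^2/2}.$$

After division by $\Lambda e^{-\ell^2}$, all four bounds decrease on $\ell\ge2$. At $\ell=2$ they are less than $0.09$, $0.02$, $0.33$ and $0.43$, respectively. Their sum is less than $1$. ∎

**Lemma 7.** *Almost everywhere,*

$$I(H_1)\le h_1(x):=5e^{-\mu x},\qquad I(H_2)\le h_2(x,y):=160\,e^{-t}/t.$$

**Proof.** The second bound follows from Lemmas 5 and 6(a).

For the first, note that $K_n^+$ and $K_n^-$ have the same law, by (13), and that $K_n$ equals one of them. So the density of $K_n$ is at most twice that of $K_n^+$. Take $y>\kappa$ in (13). Then $K_n^-\le y$ surely, and $w(y)/w(t)=1+O(\tau^{n+1})$. Therefore $P(K_n^+\le x)=I(w(x))/I(1)$.

For $1\le k\le n$, let $u_k$ be the density of $S_k$, and put

$$\varphi(k)=\frac{I(\tau^k)}{I(1)}=\frac{n!}{(n-k)!\,n^k}\le e^{-k(k-1)/(2n)}.$$

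With $\varphi(n+1)=0$, we have $\varphi(k)-\varphi(k+1)=k\varphi(k)/n$. By (2), the density of $K_n^+$ is

$$\sum_{k=1}^n\frac k\kappa\,\varphi(k)u_k(\kappa x)\le2.23\sum_{k\ge1}e^{-k/\kappa}u_k(\kappa x)\le2.23\cdot2.75\,e^{-\mu x}.$$

The first inequality uses $\max_{z>0}ze^{-z^2/2+1.005z}<2.23$. The second is Lemma 2(b) at $\zeta=1$. By (12), it remains only to note that $2\cdot0.399\cdot2.23\cdot2.75<5$. ∎

We can now state the generator. Choose $i=1$ for $K_n$, and $i=2$ for $(K_n^+,K_n^-)$.

**Algorithm KS.**

KS.0 If $n<10^4$, sort $n$ uniform variates and return the required statistics directly.

KS.1 Generate independently a standard exponential variate $E$ and uniform variates $U,V$. If $i=1$, set $X=x=y=E/\mu$. If $i=2$, set $X=(x,y)=(VE,(1-V)E)$. Set $Y=Uh_i(X)$ and $\ell=2$.

KS.2 If $25\ell>\kappa$, compute $f_\ell=I(H_i)$ exactly by Lemma 4. Otherwise let $f_\ell$ be the real part of the quadrature approximation in (15) for $\Psi=H_i$. Use Lemma 5 with $\delta=\min(1,\Lambda_ie^{-2\ell^2})$ at each node.

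KS.3 If $Y<f_\ell-3h_i(X)e^{-\ell^2}$, return $X$. If $Y>f_\ell+3h_i(X)e^{-\ell^2}$, go to KS.1.

KS.4 Double $\ell$ and go to KS.2.

**Proof of Theorem 1.** Step KS.0 is exact and takes bounded time. For $n\ge10^4$ we verify the hypotheses of Lemma 1 with $f=I(H_i)$ and $h=h_i$.

By Lemma 4, $f$ is $I(1)$ times the desired density, and by Lemma 7, $f\le h$. The proposals have densities $\mu e^{-\mu x}$ and $e^{-t}/t$, which are proportional to $h_1$ and $h_2$. Almost surely they avoid the exceptional lines of Lemma 4. By (12), the ratios $\int h/\int f$ are at most

$$\frac5{1.99\cdot0.3989}<6.3\qquad\text{and}\qquad\frac{160}{0.3989}<402.$$

Since $\Lambda_i\le3h_i$, Lemmas 5 and 6(b) give (1).

Put $\xi=t+|\log t|$. If $25\ell>\kappa$, step KS.2 costs $O(n^2)=O(\ell^4)$. Otherwise it uses $6\ell^2+1$ nodes, and by Lemma 5 each costs $O(\ell^2+\xi)$. Finally, $t$ is exponential with rate $0.995$ or $1$, so $Ee^{\xi/4}$ is finite and independent of $n$. Lemma 1 thus applies with an absolute constant $c_0$. ∎

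**Proof of Theorem 2.** For $n<10^4$, use Lemma 4. Let $n\ge10^4$, and denote the required probability by $G$. Integrating $h_2$ over the triangle with coordinate sum at most $t$ gives $G\le402t$. So if $t\le\varepsilon/402$, return $0$.

Otherwise take the least integer $\ell\ge2$ with $e^{-\ell^2}\le\varepsilon/10$. Then $\ell^2=O(\log(1/\varepsilon))$. If $25\ell>\kappa$, Lemma 4 gives $G$ exactly in $O(\ell^4)$ operations.

If $25\ell\le\kappa$, apply (15) to $\Psi=H_0$ with $\Lambda=2$, and to $\Psi=1$ with $\Lambda=1$. Return the quotient of the real parts. By (12) and (13), its error is at most

$$\frac{3\varepsilon/10}{0.3989-\varepsilon/10}<\varepsilon.$$

By Lemma 5, the cost is $O\bigl(\ell^2(\ell^2+\log(1+1/t))\bigr)$. As $t>\varepsilon/402$, this is $O(\log^2(1/\varepsilon))$. ∎

**Remark 1 (The limit distribution).** Let $n\to\infty$ through perfect squares. The nodes $\zeta_j=\ell+ij\pi/(2\ell)$ stay fixed, and $\Phi(\zeta)\to e^{\zeta^2/2}$. By (8), (9) and (11), $w$ and its first two derivatives converge to those of $1-e^{-2\zeta x}$. Lemma 5 and (18) allow dominated convergence in Cauchy's integral for $I(H_i)$. The densities therefore converge almost everywhere, and by Lemma 7 also in $L^1$. The bounds of Lemmas 6 and 7 pass to the limit. With these limiting functions, and with quadrature at every level, Algorithm KS generates $K_\infty$ or $(K_\infty^+,K_\infty^-)$. The distribution treated by Devroye (1981) is thus the case $n=\infty$.

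**Remark 2 (Scope).** Both theorems count operations on exact real numbers. Formulas (4) and (14) involve cancellation, so a floating-point version would need its own error analysis. The constants have not been optimized, and we report no timings. Two-sample statistics and the quadratic statistics of von Mises, Watson and Anderson-Darling are not covered.
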